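# A SHORT PROOF OF GLOBAL STABILIZATION BY DISCRETE-DELAY OUTPUT FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract**
We give a short, self-contained proof of Karafyllis' theorem on robust global stabilization by a high-gain linear feedback of delayed output values. The theorem concerns minimum phase systems with triangular, linearly bounded nonlinearities, an uncertain input gain between two positive constants, and exponentially input-to-state stable zero dynamics. The proof replaces the initial history by a free motion of the integrator chain and treats the difference as measurement noise. It yields the original estimate under a slightly weaker restriction on the time step.

**Keywords:** static output feedback, artificial delays, input-to-state stability.

## 1. Introduction

A feedback that needs derivatives of the output can often be implemented with past values of the output. This principle has been justified in several ways:

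- in [4], for linear minimum phase systems of relative degree one or two, and in [6], by frequency-domain methods, for chains of integrators,
- in [2], by the nonlinear gap metric, with an application to linear minimum phase systems of known relative degree,
- in [3,7,8], for linear systems, by Lyapunov–Krasovskii functionals that compensate the remainder of the finite-difference approximation (see also [10] for time-varying gains and prescribed-time convergence).

Karafyllis [5] treated the uncertain nonlinear systems

$$\begin{aligned}\dot z&=f(d,z,x), && z\in\Re^m,\ d\in D,\\ \dot x&=Ax+g(d,z,x)+a(d,z,x)Bu+v, && x\in\Re^n,\ u\in\Re,\\ y&=x_1+e.\end{aligned}\tag{1.1}$$

Here $n\ge2$, $Ax=(x_2,\dots,x_n,0)'$, $B=(0,\dots,0,1)'$, the inputs $d,v$ are disturbances, and $e$ is measurement noise. His main theorem [5, Theorem 2.6] assumes hypotheses (A1)–(A3) below. It states that, for small $h$, a suitable linear combination of $y(t),y(t-h),\dots,y(t-(n-1)h)$ stabilizes (1.1) globally, with an exponential fading memory estimate. We know of no other proof of that estimate for this class of systems. All references to [5] are to its arXiv version.

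The core of [5] is the case of a chain of integrators with uncertain gain. The obstacle there is that finite differences approximate the state only when all samples lie on a trajectory, and an arbitrary initial history is not a trajectory. The appendix of [5] handles this in ten numbered estimates. They comprise a Gronwall bound for the first two delay intervals, an induction over later intervals, two case distinctions, and the joining of the resulting bounds.

We remove the obstacle by continuing the solution backward from $x(0)$ with zero input. The controller cannot distinguish the true history from this continuation plus a measurement error. The differentiation error bound then holds from $t=0$ on, and the stability estimate follows by adding two inequalities.

The paper contributes:

- a proof of Proposition 2.3 and Theorem 2.6 of [5] with no separate analysis of the initial transient, no induction and no case distinction,
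- a single step-size condition, which is implied by the two conditions of [5],
- gains for the chain of integrators that grow at most like $h^{1-n}$ as $h\to0$, whereas the bounds in [5] grow faster than every power of $1/h$ when $n\ge3$.

The controller, the statements of the two lemmas, the exponential weights and the final rescaling are taken from [5]. High-gain linear feedback for triangular systems is classical; see [9]. We prove Lemma 2.1 by Taylor's formula with integral remainder, as in [3,8], and Lemma 2.2 by Bass' Gramian construction (see [1]). The new ingredient is the proof of Proposition 2.3. We use no result of these papers without proof in Section 2.

Section 2 contains the results, numbered as in [5]. Section 3 compares the constants on an example, and Section 4 concludes. The Appendix proves Lemma 2.2, whose proof is omitted in [5].

**Notations**

∗ $|\cdot|$ is the Euclidean norm or the induced matrix norm, and a prime denotes transposition.

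∗ Inputs are measurable and locally essentially bounded, and their suprema are essential suprema. Solutions are absolutely continuous for $t\ge0$ and satisfy their equations almost everywhere.

∗ $\|x_0\|_\infty$ is the maximum of $|x_0|$ for a continuous initial history $x_0$.

∗ Once a rate $\lambda\ge0$, a horizon $T>0$ and a delay $\rho>0$ are fixed, we write
$$\|\phi\|:=\sup_{0\le t\le T}\exp(\lambda t)|\phi(t)|,\qquad \|\phi\|_*:=\sup_{-\rho\le t\le T}\exp(\lambda t)|\phi(t)|.$$

## 2. Main Results

Let $P$ be the invertible Vandermonde matrix with entry $j^{\,i}$ in row $j$ and column $i$, where $i,j=0,\dots,n-1$ and $0^0=1$. Let $E_h:=\operatorname{diag}\big(i!/(-h)^i\big)_{i=0}^{n-1}$. The backward difference operator is

$$\Delta_hy(t):=E_hP^{-1}\big(y(t),\,y(t-h),\,\dots,\,y(t-(n-1)h)\big)'.\tag{2.1}$$

**Lemma 2.1** *There are constants $K_0,\dots,K_n>0$ such that, for all $h\in(0,1]$ and all scalar functions $y$,*

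$$|\Delta_hy(t)|\le K_0h^{1-n}\max_{0\le j\le n-1}|y(t-jh)|,\tag{2.2}$$

*and every solution of $\dot x=Ax+\phi$ on $[t-\rho,t]$, where $\rho=(n-1)h$, satisfies*

$$|\Delta_hx_1(t)-x(t)|\le\sum_{i=1}^nK_ih^{i+1-n}\sup_{t-\rho\le s\le t}|\phi_i(s)|.\tag{2.3}$$

**Proof:** Since $|E_h|=(n-1)!\,h^{1-n}$, inequality (2.2) holds with $K_0=\sqrt n\,(n-1)!\,|P^{-1}|$. Variation of constants from time $t$ gives $x_1=\pi+\omega$ on $[t-\rho,t]$, where

$$\pi(s)=\sum_{i=1}^n\frac{(s-t)^{i-1}}{(i-1)!}x_i(t),\qquad \omega(s)=\sum_{i=1}^n\int_t^s\frac{(s-\tau)^{i-1}}{(i-1)!}\phi_i(\tau)\,d\tau .$$

The samples $\pi(t-jh)$ form the vector $PE_h^{-1}x(t)$, so $\Delta_h\pi(t)=x(t)$. Also $|\omega|\le\sum_i(\rho^i/i!)\sup|\phi_i|$. Applying (2.2) to $\omega$ gives (2.3) with $K_i=K_0(n-1)^i/i!$. ◁

The second lemma concerns feedback of the full state.

**Lemma 2.2** *Let $0<\alpha\le\beta$. There are $k\in\Re^n$ and $\mu,M_0,\dots,M_n>0$ such that, for every measurable gain $a(t)\in[\alpha,\beta]$, the solutions of $\dot x=(A+a(t)Bk')x+v$ satisfy, for $t\ge0$,*

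$$|x(t)|\le M_0\exp(-\mu t)|x(0)|+\sum_{i=1}^nM_i\sup_{0\le s\le t}\exp(-\mu(t-s))|v_i(s)|.\tag{2.4}$$

From now on, $k,\mu,K_i,M_i$ denote *any* data for which (2.2)–(2.4) hold, not necessarily those constructed in the proofs. Put

$$G(h):=(1+\beta|k|M_n)\exp(\mu(n-1)h),\qquad \kappa(h):=\beta|k|K_n\,h\,G(h).\tag{2.5}$$

Note that $\kappa(h)<1$ for all small $h>0$.

**Proposition 2.3** *Let $h\in(0,1]$ satisfy $\kappa:=\kappa(h)<1$. Put $G:=G(h)$, $\rho:=(n-1)h$ and*

$$Q_e:=\frac{GK_0h^{1-n}}{1-\kappa},\qquad Q_0:=\frac{M_0}{1-\kappa}+(1+\exp\rho)\,Q_e,\qquad Q_i:=\frac{M_i+GK_ih^{i+1-n}}{1-\kappa}\quad(1\le i\le n).\tag{2.6}$$

*Let $0\le\lambda\le\mu$ and $T>0$, and let $a(t)\in[\alpha,\beta]$ be measurable. Then every solution on $[0,T]$ of*

$$\dot x=Ax+a(t)Bk'\Delta_h(x_1+e)+v\tag{2.7}$$

*with continuous initial history $x_0:[-\rho,0]\to\Re^n$ satisfies*

$$\|x\|\le Q_0\|x_0\|_\infty+\sum_{i=1}^nQ_i\|v_i\|+Q_e\|e\|_*.\tag{2.8}$$

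**Proof:** Let $\delta:=\Delta_h(x_1+e)-x$ be the estimation error on $[0,T]$, and let $N:=\|x\|+\|\delta\|$. This number is finite, because $x$ is continuous and $e$ is essentially bounded.

*The history becomes noise.* Define

$$\bar x(t):=\begin{cases}\exp(At)x(0),&-\rho\le t<0,\\ x(t),&0\le t\le T,\end{cases}\qquad\qquad \bar e:=e+x_1-\bar x_1 .$$

Then $x_1+e=\bar x_1+\bar e$, and so $\delta=(\Delta_h\bar x_1-\bar x)+\Delta_h\bar e$ on $[0,T]$. The functions $\bar e$ and $e$ differ only for $t<0$, and $|A|=1$. Hence

$$\|\bar e\|_*\le\|e\|_*+(1+\exp\rho)\|x_0\|_\infty.\tag{2.9}$$

*The error.* The function $\bar x$ solves $\dot{\bar x}=A\bar x+\phi$ on the whole of $[-\rho,T]$, with $\phi=0$ for $t<0$ and $\phi=v+aBk'(x+\delta)$ for $t\ge0$. Thus (2.3) applies to $\bar x$ at every $t\in[0,T]$, and

$$\|\phi_i\|_*=\|v_i\|\quad(i<n),\qquad \|\phi_n\|_*\le\|v_n\|+\beta|k|N.$$

On a window of length $\rho$, the weight $\exp(\lambda t)$ varies by a factor of at most $\exp(\mu\rho)$. Therefore (2.3) for $\bar x$ and (2.2) for $\bar e$ give

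$$\|\delta\|\le\exp(\mu\rho)\Big(\beta|k|K_nhN+\sum_{i=1}^nK_ih^{i+1-n}\|v_i\|+K_0h^{1-n}\|\bar e\|_*\Big).\tag{2.10}$$

*The state.* Equation (2.7) reads $\dot x=(A+aBk')x+(v+aBk'\delta)$. Inequality (2.4) remains true with $\lambda$ in place of $\mu$, so

$$\|x\|\le M_0\|x_0\|_\infty+\sum_{i=1}^nM_i\|v_i\|+\beta|k|M_n\|\delta\|.\tag{2.11}$$

Add $\|\delta\|$ to both sides of (2.11) and insert (2.10) on the right:

$$N\le\kappa N+M_0\|x_0\|_\infty+\sum_{i=1}^n\big(M_i+GK_ih^{i+1-n}\big)\|v_i\|+GK_0h^{1-n}\|\bar e\|_*.$$

Since $\kappa<1$ and $\|x\|\le N<\infty$, this and (2.9) give (2.8). ◁

**Remark 2.4:** Put $\theta:=\beta|k|K_nh\exp(\mu(n-1)h)$. Conditions (2.10) of [5] are $\theta<1$ and $\beta|k|M_n\theta<(1-\theta)^2$. They imply

$$\kappa(h)=\theta+\beta|k|M_n\theta<\theta+(1-\theta)^2\le1.$$

So every step admitted in [5] is admitted here. Taking $\lambda=\mu$ and $a(t)=a(d(t),x(t))$ in (2.8) gives the estimate of [5, Proposition 2.3]. As in [5], inequality (2.4) is needed only for the gain that occurs along the solution considered.

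**Remark 2.5:** As $h\to0$, all constants in (2.6) are $O(h^{1-n})$, and $Q_n$ tends to the state feedback gain $M_n$. The bounds in [5, Remark 2.5] contain the factor $\exp\big(2(n-1)\beta|k|K_0h^{2-n}\big)$, which comes from the Gronwall estimate of the initial transient.

We now turn to the nonlinear system.

**Theorem 2.6** *Consider (1.1), where $D\subset\Re^l$ is compact, $f$, $g=(g_1,\dots,g_n)'$ and $a$ are locally Lipschitz, and $f(d,0,0)=0$ for $d\in D$. Assume:*

**(A1)** *There are $\gamma\ge0$, $c>0$, a function $\sigma$ of class $K_\infty$, and a continuous, positive definite, radially unbounded $V:\Re^m\to[0,\infty)$ such that, for all inputs $x$ and $d$, the solutions of $\dot z=f(d,z,x)$ satisfy*

$$V(z(t))\le\exp(-ct)\,\sigma(|z(0)|)+\gamma\sup_{0\le s\le t}\exp(-c(t-s))|x(s)|.$$

**(A2)** *There is $L\ge0$ such that $|g_i(d,z,x)|\le L|(x_1,\dots,x_i)|$ for $i<n$ and $|g_n(d,z,x)|\le L(V(z)+|x|)$.*

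**(A3)** *There are constants $\alpha,\beta$ with $0<\alpha\le a(d,z,x)\le\beta$.*

*Let $k,\mu,K_i,M_i$ satisfy (2.2)–(2.4), and let $b\in(0,1]$ satisfy $\kappa(b)<1$. Then there are $R\ge1$ and $Q,K,M>0$ with the following property. For every $r>R$, put $h:=b/r$ and apply the feedback*

$$u(t)=r^nk'E_bP^{-1}\big(y(t),\,y(t-h),\,\dots,\,y(t-(n-1)h)\big)'.\tag{2.12}$$

*For all inputs $d,v,e$, every $z(0)=z_0$ and every continuous history $x_0:[-(n-1)h,0]\to\Re^n$, the closed-loop solution exists for all $t\ge0$ and satisfies*

$$\begin{aligned}|x(t)|+V(z(t))\le{}&Q\exp(-\tilde\mu rt)\big(p(r)\|x_0\|_\infty+\sigma(|z_0|)\big)\\&+r^{-1}p(r)K\sup_{0\le s\le t}\exp(-\tilde\mu r(t-s))|v(s)|\\&+p(r)M\sup_{-(n-1)h\le s\le t}\exp(-\tilde\mu r(t-s))|e(s)|,\end{aligned}\tag{2.13}$$

*where $\tilde\mu:=\min(c/r,\mu)$ and $p(r):=r^n/(r+1-R)$.*

**Remark 2.7:** Formulas (2.12) and (2.13) are (2.15) and (2.16) of [5]. By Remark 2.4, condition (2.14) of [5] implies $\kappa(b)<1$. Theorem 2.6 therefore contains [5, Theorem 2.6].

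**Proof of Theorem 2.6:** Take the constants (2.6) for the step $b$, and put

$$q:=Q_1+\dots+Q_n,\qquad R:=1+(1+\gamma)Lq.$$

On each interval of length $h$ the delayed terms are known inputs, so the closed loop is an ordinary differential equation there. Hence there is a unique maximal solution on some interval $[0,t_{\max})$, and it is unbounded if $t_{\max}<\infty$. Fix $t_1\in(0,t_{\max})$.

Regard all signals as functions of $\tau=rt$, and put $w_i:=r^{1-i}x_i$. Then

$$|w|\le|x|\le r^{n-1}|w|,\qquad |(x_1,\dots,x_i)|\le r^{i-1}|w|,\tag{2.14}$$

and the closed loop gives

$$\frac{dw}{d\tau}=Aw+aBk'\Delta_b(w_1+e)+\psi,\qquad\psi_i:=r^{-i}(g_i+v_i).$$

We use the weighted norms in the variable $\tau$, with $\lambda=\tilde\mu$, $T=rt_1$ and $\rho=(n-1)b$. They are finite for all the signals below. Since $\tilde\mu r\le c$, hypothesis (A1) and (2.14) give

$$\|V(z)\|\le\sigma(|z_0|)+\gamma r^{n-1}\|w\|.\tag{2.15}$$

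By (A2), (2.14) and (2.15), for every $i$,

$$\|\psi_i\|\le r^{-1}(1+\gamma)L\|w\|+r^{-1}\|v\|+r^{-n}L\sigma(|z_0|).$$

By (A3), Proposition 2.3 applies to $w$ with step $b$ and disturbance $\psi$. It yields

$$\|w\|\le\frac{R-1}{r}\|w\|+Q_0\|x_0\|_\infty+r^{-1}q\|v\|+Q_e\|e\|_*+r^{-n}Lq\,\sigma(|z_0|).$$

Move the first term to the left and multiply by $p(r)$. Since $p(r)r^{-n}\le1$, we obtain

$$r^{n-1}\|w\|\le p(r)\big(Q_0\|x_0\|_\infty+r^{-1}q\|v\|+Q_e\|e\|_*\big)+Lq\,\sigma(|z_0|).$$

By (2.14) and (2.15), $\|x\|+\|V(z)\|\le\sigma(|z_0|)+(1+\gamma)r^{n-1}\|w\|$. The last two inequalities give (2.13) at $t=t_1$, with

$$Q:=\max\{(1+\gamma)Q_0,\,R\},\qquad K:=(1+\gamma)q,\qquad M:=(1+\gamma)Q_e.$$

These constants do not depend on $r$. At $t=0$, (2.13) holds because $Q\ge1$, $p(r)\ge1$ and $V(z_0)\le\sigma(|z_0|)$.

Finally, the right side of (2.13) is bounded on bounded time intervals, and $V$ is radially unbounded. So $(z,x)$ cannot escape in finite time, and $t_{\max}=\infty$. ◁

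## 3. Illustrating Example

**Example 3.1:** Take the triple integrator of [5, Example 3.1], with the data given there:

$$\alpha=\beta=1,\quad k=(-3,-5,-3)',\quad\mu=\tfrac14,\quad K_0=4\sqrt3,\quad K_3=\sqrt{136},\quad M_3=2\sqrt5 .$$

Then $\kappa(h)\le2320\,h\exp(h/2)$. Proposition 2.3 thus admits $h\le4.3\cdot10^{-4}$, compared with $h\le4.1\cdot10^{-4}$ in [5]. Both values are far below the threshold of about $0.21$ that [5] observes in simulations.

The bounds on the gains differ much more. For $h=2\cdot10^{-4}$ we have $\kappa<0.464$, and (2.6) gives $Q_3<8.5$. The bound on $Q_3$ in [5, Remark 2.5] exceeds $\exp(4|k|K_0/h)>\exp(9\cdot10^5)$.

## 4. Concluding Remarks

Under (A1)–(A3), the stabilization theorem of [5] reduces to the error bound (2.10), the state feedback bound (2.11) and a rescaling. Robustness to measurement noise is already part of the theorem, and using it to absorb the initial history makes a study of the initial transient unnecessary. The condition $\kappa<1$ is only sufficient, and the example shows that it can be very conservative.

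## Appendix

**Proof of Lemma 2.2:** The entries of $\exp(-As)B$ are linearly independent polynomials in $s$. Hence

$$W:=\int_0^\infty\exp(-2s)\exp(-As)BB'\exp(-A's)\,ds$$

is finite and positive definite. Integrating the derivative of the integrand gives $AW+WA'+2W=BB'$. Put $S:=W^{-1}$ and $k:=-SB/(2\alpha)$. Then $SA+A'S+2S=SBB'S$, so along $\dot x=(A+a(t)Bk')x$,

$$\frac{d}{dt}\,x'Sx=-2x'Sx+\Big(1-\frac{a(t)}{\alpha}\Big)(B'Sx)^2\le-2x'Sx .$$

The transition matrix from time $s$ to time $t\ge s$ therefore has norm at most $M_0\exp(-(t-s))$, where $M_0:=\sqrt{|S|\,|W|}$. Variation of constants gives (2.4) with $\mu=1/2$ and $M_1=\dots=M_n=2M_0$. ◁
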